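# Exact Regret Rates of Retry-Based Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the growth rate of the expected regret of ReMax on every unit-variance Gaussian bandit. ReMax draws arms from the distribution that maximizes the posterior expected best value among $M\ge2$ virtual attempts. Tong et al. (2026) bounded its regret by $O(\sqrt{T\log T})$ when the best arm is unique, and asymptotically by $M-1$ times the Lai–Robbins rate when all means differ. We show that the three largest means decide between three regimes. If the best arm is unique and second place is tied at gap $\Delta$, the regret is $\Theta(\sqrt{T\log T}\,e^{-\Delta\sqrt{\log T}})$. If first and second place are both untied, it is asymptotic to exactly $M-1$ times the Lai–Robbins rate. If first place is tied, it is asymptotic to one half of that rate, for every $M$. We also prove a finite-time bound that attains the first rate, and we quantify the cost of near ties.

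## 1 Introduction

A bandit algorithm must keep testing arms that look poor, because the best arm may have produced an unlucky sample. Lai and Robbins (1985) quantified the cost of this exploration. Call an algorithm *uniformly good* if its expected regret is $o(T^a)$ for all $a>0$ and all instances. On a unit-variance Gaussian instance with gaps $\Delta_j$, such an algorithm has expected regret at least $(C_{\rm LR}-o(1))\log T$, where
$$C_{\rm LR}:=\sum_{j:\Delta_j>0}\frac2{\Delta_j}.$$

ReMax (Nishimori et al., 2026) obtains exploration from retries. Like the max@$k$ criteria used for language models, it scores a policy by the best of several attempts. An uncertain arm receives probability because it might beat the other attempts.

The closest earlier work is Tong, Komiyama, Nishimori and Parmas (2026). For a unique best arm, they prove a finite-time bound of order $\sqrt{T\log T}$. For pairwise distinct means, they prove the upper bound $((M-1)C_{\rm LR}+o(1))\log T$ and show that it is exact for $M=2$. Through a three-arm example and simulations, they also identify ties between suboptimal arms as a cause of slow recovery from underestimation. Their results leave open whether ties really produce polynomial regret, and at what rate. They also leave open whether the factor $M-1$ is necessary and what happens when several arms are optimal.

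We answer these questions with matching upper and lower bounds, for the same algorithm and reward model.

**Contributions**

1. We improve the leading term of the finite-time bound by the factor $e^{-\Delta\sqrt{\log(T/K)}}$ and remove its dependence on $M$ (Theorem 1).
2. We classify all instances (Theorem 2). The improved rate is attained precisely when the best arm is unique and second place is tied. On every other instance the regret is logarithmic, and we find its exact coefficient for every $M$.
3. We show that a separation $\gamma$ between second and third place acts as a tie until time $\gamma^{-2}$. Beyond that time, the recovery cost is bounded independently of the horizon (Theorem 3).

## 2 The ReMax Bandit Algorithm

### 2.1 Bandit Setting

There are $K\ge2$ arms with means $\mu_1\ge\dots\ge\mu_K$, not all equal. When $K=2$, set $\mu_3:=-\infty$. Write $\Delta_j:=\mu_1-\mu_j$, $\Delta:=\Delta_2$ and $\Delta_{\max}:=\Delta_K$.

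The $n$th pull of arm $i$ reveals $X_{i,n}\sim\mathcal N(\mu_i,1)$. These variables are independent, and $\mathcal X$ is the $\sigma$-field they generate. Let $\hat\mu_{i,n}$ be the average of $X_{i,1},\dots,X_{i,n}$. Before round $t$, arm $i$ has $N_i(t)$ observations and empirical mean $\hat\mu_i(t):=\hat\mu_{i,N_i(t)}$. The regret is $\mathrm{Reg}(T):=\sum_j\Delta_jN_j(T+1)$.

### 2.2 Objective and Sampling Rule

Fix an integer $M\ge2$ and put $r:=M-1$. ReMax first pulls each arm once. At round $t>K$, it forms the posterior $\Pi_{t-1}=\bigotimes_i\mathcal N(\hat\mu_i(t),1/N_i(t))$ and computes
$$\pi_t\in\arg\max_\pi\ \mathbb E_{\theta\sim\Pi_{t-1}}\,\mathbb E_{A_1,\dots,A_M\overset{\rm iid}\sim\pi}\Big[\max_{m\le M}\theta_{A_m}\Big].\tag{1}$$
Any measurable choice of maximizer is allowed. It then pulls $I(t)\sim\pi_t$, using fresh randomness.

### 2.3 Expected-Improvement Balance

With the history fixed, let $\mathbb E_t$ and $\mathbb P_t$ average over $\theta\sim\Pi_{t-1}$ and independent $A_1,\dots,A_r\sim\pi_t$. Put $W:=\max_{m\le r}\theta_{A_m}$. The marginal and pairwise expected improvements (EI) are
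$$\bar s_{t,i}:=\mathbb E_t(\theta_i-W)_+,\qquad G_{ij}(t):=\mathbb E_t(\theta_i-\theta_j)_+.$$
Let $\lambda_t:=\max_i\bar s_{t,i}$. The following first-order condition for (1) is the only earlier result about ReMax that we use.

**Proposition 1 (EI balance; Tong et al., 2026, Proposition 1).** *If $\pi_{t,k}>0$, then $\bar s_{t,k}=\lambda_t$.*

We draw two consequences, both proved in Appendix A. The first reduces the balance condition to comparisons between pairs of arms.

**Proposition 2 (Pairwise reduction).** *We have $\lambda_t\ge\pi_{t,j}^rG_{ij}(t)$ for all $i,j$, and in particular $\lambda_t>0$. Every arm $k$ in the support of $\pi_t$ has a partner $j\ne k$ in the support such that*
$$\lambda_t\le K^r\pi_{t,j}^rG_{kj}(t),\qquad \max_iG_{ij}(t)\le K^rG_{kj}(t).\tag{2}$$

The second limits how often $\lambda_t$ can be large, whatever the rewards are.

**Proposition 3 (Rounds with large EI).** *Let $V(x):=\#\{t>K:\lambda_t\ge x\}$. For every $\mathcal X$-measurable $x>0$,*
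$$\mathbb E[V(x)\mid\mathcal X]\le 21K/x^2.$$

## 3 Regret Analysis

Throughout, $c$ and $C$ are positive universal constants. The constants $c'$ and $C'$ may depend on $K,M,\Delta,\Delta_{\max}$, but on nothing else. All four may change from line to line.

### 3.1 Main Results

**Theorem 1 (Finite-time regret bound).** *If $\Delta>0$, then for every $T\ge K$,*
$$\begin{aligned}\mathbb E[\mathrm{Reg}(T)]\le{}&\underbrace{Cr\sum_{j=2}^K\frac{r+\log T}{\Delta_j}}_{\text{Saturation}}+CrK\Delta_{\max}\big(\Delta^{-2}+\log T\big)\\&+\underbrace{C\Delta_{\max}\sqrt{KT}\,\big(\sqrt{\log T}+\Delta^{-3}\big)\,e^{-\Delta\sqrt{\log(T/K)}}}_{\text{Underestimation}}.\end{aligned}\tag{3}$$

The underestimation term in Theorem 1 of Tong et al. (2026) is $C\Delta_{\max}\sqrt{rKT\log(T+1)}\,\varepsilon^{-3}\log(2/\varepsilon)$, with $\varepsilon\le\min\{1,\Delta/5\}$. The new term gains the exponential factor, drops $\sqrt r$, and separates $\Delta^{-3}$ from $\sqrt{\log T}$. We have not optimized the lower-order terms.

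The next theorem shows that the resulting rate,
$$\psi(T):=\sqrt{T\log T}\;e^{-\Delta\sqrt{\log T}},$$
cannot be improved.

**Theorem 2 (Asymptotic regret on every instance).** *For every $M\ge2$, the following hold as $T\to\infty$.*

*(i) If $\mu_1=\mu_2$, then $\mathbb E[\mathrm{Reg}(T)]/\log T\to\frac12C_{\rm LR}$.*

*(ii) If $\mu_1>\mu_2>\mu_3$, then $\mathbb E[\mathrm{Reg}(T)]/\log T\to(M-1)C_{\rm LR}$.*

*(iii) If $\mu_1>\mu_2=\mu_3$, then for some $c_{K,M}>0$ depending only on $K$ and $M$,*
$$c_{K,M}\le\liminf\frac{\mathbb E[\mathrm{Reg}(T)]}{\Delta e^{-\Delta^2/2}\,\psi(T)}\le\limsup\frac{\mathbb E[\mathrm{Reg}(T)]}{\Delta e^{-\Delta^2/2}\,\psi(T)}\le C\sqrt K.\tag{4}$$

*Moreover, let $\rho_*=1/2$ in case (i), and $\rho_*=M-1$ otherwise. For every suboptimal arm $j$,*
$$\frac{N_j(T+1)}{\log T}\to\frac{2\rho_*}{\Delta_j^2}\quad\text{in probability}.\tag{5}$$
*In cases (i) and (ii), the expectations converge to the same limit.*

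Case (ii) allows arbitrary ties below second place. It also shows that the factor $M-1$ is a real cost of the algorithm. By (5), the polynomial expected regret in case (iii) comes entirely from rare trajectories.

**Discussion 1 (Relation to the Lai–Robbins bound).** Case (iii) shows that ReMax is not uniformly good when $K\ge3$, for any $M$. This is why case (i) can fall below $C_{\rm LR}$. Raising a suboptimal arm above two tied best arms produces an instance with regret $T^{1/2-o(1)}$. The factor $1/2$ agrees with the factor $1-\alpha$ in the lower bound of Salomon et al. (2011) for policies with regret exponent $\alpha$.

The slow rate does not require an exact tie.

**Theorem 3 (Near ties).** *Let $\Delta>0$, $0<\gamma:=\mu_2-\mu_3\le1/2$, and $T\ge K$. If $T\le\gamma^{-2}$, then*
$$c'\psi(T)\le\mathbb E[\mathrm{Reg}(T)]\le C'\psi(T).$$
*If $T>\gamma^{-2}$, then*
$$c'\psi(\gamma^{-2})\le\mathbb E[\mathrm{Reg}(T)]\le C'\psi(\gamma^{-2})\log^{9/2}(1/\gamma)+C'\log T.$$

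We do not prove that the ratio in (4) converges, and we do not claim that the exponent $9/2$ is optimal.

### 3.2 Proof Sketch

**Underestimation Term.** Let $\mathcal E$ be the smallest EI that arm 1 can have over a level just above $\mu_2$, minimized over its sample count. While arm 1 is neglected, balance forces $\lambda_t\ge\mathcal E/2$ on all but a few rounds. Proposition 3 bounds the expected number of such rounds by $O(K/\mathcal E^2)$. The lower tail of $\mathcal E$ is governed by the first reward of arm 1, and $\mathbb P(\mathcal E\le T^{-1/2})$ has order $\psi(T)/T$.

Controlling recovery by an inverse EI is the approach of Tong et al. (2026), and it parallels the inverse-probability argument of Agrawal and Goyal (2017). Proposition 3 replaces the log-count potential of Tong et al.

**Saturation Term.** A suboptimal arm stays in the support roughly until $e^{-N_j\Delta_j^2/2}$ falls to $\lambda_t$. With a unique best arm, $\lambda_t$ decays like $t^{-r}$. With tied best arms, their mutual EI holds it near $t^{-1/2}$. This explains the two values of $\rho_*$. Ryzhov (2016) matched decay rates in this way for classical expected improvement.

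**Asymptotic Regret.** Suppose second place is tied and the first reward of arm 1 lies about $\sqrt{\log T}$ below $\mu_2$. With constant probability, arm 1 then has no partner in the sense of (2) at any round up to $T$. This makes the three-arm mechanism of Tong et al. rigorous. Fan and Glynn (2021) study the related effect of early underestimation on regret tails.

If second place is untied, we follow partners until they form a cycle. The least-sampled arm on that cycle has both a small count and enough probability to make progress.

## A Proofs of Propositions 2 and 3

From now on, "round" means a round $t>K$. We omit $t$ when it is fixed.

### A.1 Gaussian and counting tools

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and set $h(u):=\phi(u)-u\bar\Phi(u)$. If $X\sim\mathcal N(-a,\sigma^2)$, then $\mathbb EX_+=\sigma h(a/\sigma)$. This quantity is at least $-a$, decreases in $a$, and increases in $\sigma$. Since $h'=-\bar\Phi$, the function $h$ has a decreasing inverse $y:(0,\infty)\to\mathbb R$.

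Standard Gaussian tail estimates give, for $u,v\ge0$,
$$\begin{gathered}\frac{ce^{-u^2/2}}{(1+u)^2}\le h(u)\le\phi(u),\qquad uh(u)\le\bar\Phi(u)\le C(1+u)h(u),\\ \bar\Phi(u+v)\le\bar\Phi(u)e^{-uv-v^2/2}.\end{gathered}\tag{6}$$
As $u\to\infty$ and $x\downarrow0$,
$$h(u)\sim\frac{\phi(u)}{u^2},\qquad\bar\Phi(u)\sim\frac{\phi(u)}u,\qquad y(x)=\sqrt{2\log(1/x)}+o(1).\tag{7}$$
The last formula follows from $2\log(1/x)=y^2+O(\log y)$. We also use that a posterior sample built from the first $n$ rewards of arm $i$ has unconditional law $\mathcal N(\mu_i,2/n)$.

Given $\mathcal X$ and the history, $I(t)$ has law $\pi_t$. Each arm is pulled at most once at each count. Hence, for $\mathcal X$-measurable $f_n\ge0$,
$$\mathbb E\Big[\sum_{t>K}\pi_{t,i}f_{N_i(t)}\,\Big|\,\mathcal X\Big]=\mathbb E\Big[\sum_{t>K}\mathbf 1\{I(t)=i\}f_{N_i(t)}\,\Big|\,\mathcal X\Big]\le\sum_{n\ge1}f_n.\tag{8}$$
In particular, the expected number of pulls of $i$ with $\hat\mu_i(t)>\mu_i+\varepsilon$ is at most $\sum_ne^{-n\varepsilon^2/2}\le2/\varepsilon^2$.

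### A.2 Proof of Proposition 2

Expand the marginal EI over the virtual draws:
$$\bar s_i=\sum_{a\in[K]^r}\pi_{a_1}\cdots\pi_{a_r}\,\mathbb E_t\big(\theta_i-\max_m\theta_{a_m}\big)_+.$$
The tuple $(j,\dots,j)$ contributes $\pi_j^rG_{ij}$, which is positive when $\pi_j>0$ and $i\ne j$. This proves the first claim.

A tuple whose most probable entry is $j$ contributes at most $\pi_j^rG_{ij}$. For $k$ in the support, choose $j$ maximizing $\pi_j^rG_{kj}$. Then, for every $i$,
$$K^r\pi_j^rG_{kj}\ge\bar s_k=\lambda\ge\pi_j^rG_{ij}.$$
Since $\lambda>0$ and $G_{kk}=0$, we have $\pi_j>0$ and $j\ne k$. Dividing by $\pi_j^r$ completes (2). ∎

### A.3 Proof of Proposition 3

Let $w_n:=\sqrt{n^{-1}\log_+(4/(nx^2))}$. By (6), $n^{-1/2}h(\sqrt n\,w_n)\le x/4$.

Choose $k$ in the support minimizing $\hat\mu_k+w_{N_k}$. For every $j$ in the support,
$$\theta_k-\theta_j\le(\theta_k-\hat\mu_k-w_{N_k})+(\hat\mu_j-w_{N_j}-\theta_j)+2w_{N_j}.$$
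Thus $G_{kj}\le x/2+2w_{N_j}$. Since $W\ge\theta_{A_1}$,
$$\lambda=\bar s_k\le\sum_j\pi_jG_{kj}\le\frac x2+2\sum_j\pi_jw_{N_j}.$$
Every round with $\lambda\ge x$ therefore satisfies $1\le(4/x)\sum_j\pi_jw_{N_j}$. Because $w_n$ is nonincreasing,
$$\sum_nw_n\le\frac2x\int_0^1\sqrt{\frac{\log(1/u)}u}\,\mathrm du=\frac{2\sqrt{2\pi}}x.$$
Apply (8), and note that $8\sqrt{2\pi}<21$. ∎

## B Proof of Theorem 1

### B.1 Setup and decomposition

Let $q<K$ satisfy $\mu_q>\mu_{q+1}$. Call a round *$q$-neglected* if $\sum_{i\le q}\pi_{t,i}<1/(4r)$. Let $S_q(T)$ count these rounds up to time $T$. For $j>q$, let $N_j^{(q)}(T)$ count the pulls of $j$ on the other rounds up to $T$. Then
$$N_j(T+1)\le1+S_q(T)+N_j^{(q)}(T).$$

For $b<\mu_i$, define
$$\mathcal E_i(b):=\inf_{n\ge1}n^{-1/2}h\big(\sqrt n\,(b-\hat\mu_{i,n})\big).$$
At every round, $\mathbb E_t(\theta_i-b)_+\ge\mathcal E_i(b)$. These variables are independent across arms. The terms in the infimum converge almost surely to $\mu_i-b$. Thus $\mathcal E_i(b)\le\mu_i-b$, and the infimum is attained whenever this inequality is strict.

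### B.2 The lower tail of the smallest EI

**Lemma 1.** *There is a universal $x_0\in(0,1/e)$, with $y(x_0)\ge1$, such that the following hold for $\mathcal E=\mathcal E_i(b)$ and $d=\mu_i-b>0$.*

*(a) For $0<x\le x_0$,*
$$\mathbb P(\mathcal E\le x)\le Cx\,(y(x)+d^{-3})\,e^{-d\,y(x)-d^2/2}.$$

*(b) For $0<z\le x_0$,*
$$\mathbb E[(z\vee\mathcal E)^{-2}]\le C+Cz^{-1}(y(z)+d^{-3})\,e^{-d\,y(z)-d^2/2}.$$

*(c) For $0<x\le1/2$,*
$$\mathbb P(\mathcal E\le x)\le C(x/d)\log^2(1/x).$$

*Proof.* (a) Write $y=y(x)$, and take $x_0$ small enough for the estimates below. If $d\le x^{1/3}$, then $dy+d^2/2\le1$, and the claimed bound is at least one for $C\ge e$. So assume $d>x^{1/3}$, which gives $x\le d/2$.

Put $y_n:=y(x\sqrt n)$. The $n$th term of the infimum is at most $x$ with probability $p_n=\bar\Phi(y_n+d\sqrt n)$. We bound $\sum_np_n$.

First let $n\le1/x$. Then $1\le y_n\le y$, and (6) gives
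$$p_n\le Cxy\sqrt n\,e^{-d\sqrt n\,y_n-d^2/2}.$$
By (7), as $x\downarrow0$, the ratio $y_n/y$ tends to one for $n=2,3$. It is at least $2^{-1/2}-o(1)$ uniformly over $n\le1/x$. Hence $y_n/y\ge n^{-1/2}+1/8$ for $2\le n\le1/x$. Since $\sum_n\sqrt n\,e^{-a\sqrt n}\le Ca^{-3}$ for all $a>0$,
$$\sum_{n\le1/x}p_n\le Cxy\,e^{-dy-d^2/2}\big(1+(dy)^{-3}\big).$$

Now let $n>1/x$. The event forces $\hat\mu_{i,n}-b\le x\le d/2$, so $p_n\le e^{-nd^2/8}$. These terms sum to at most $(1+8/d^2)e^{-d^2/(8x)}$. Because $d>x^{1/3}$, the number $d^2/(24x)$ exceeds each of $d^2/2$, $dy$ and $2\log(1/x)$. The sum is therefore at most $9xe^{-dy-d^2/2}$.

(b) The expectation equals $\int_z^\infty2x^{-3}\,\mathbb P(\mathcal E\le x)\,\mathrm dx$. The range $x>x_0$ contributes at most $x_0^{-2}$.

If $x\le x_0$ and $y(x)<2d$, then $d>1/2$. Part (a) and (6) give
$$\mathbb P(\mathcal E\le x)\le Cx\,y(x)\,e^{-5y(x)^2/8}\le Cx^{17/8},$$
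so this range contributes at most $C$.

By (6), $u\mapsto e^{-du}h(u)^{-1/2}$ is nondecreasing on $[2d,\infty)$. On the remaining range we therefore have $e^{-d\,y(x)}\le(x/z)^{1/2}e^{-d\,y(z)}$, and also $y(x)\le y(z)$. Insert these bounds in (a) and use $\int_z^\infty x^{-2}(x/z)^{1/2}\,\mathrm dx=2/z$.

(c) We may assume $x\le d/2$, since the bound is otherwise trivial. We use the method of mixtures (Robbins, 1970). With $Z_n:=\sqrt n(\mu_i-\hat\mu_{i,n})$, the process
$$\mathcal M_n:=\int_0^\infty e^{a\sqrt nZ_n-na^2/2}\frac{d}{(d+a)^2}\,\mathrm da$$
is a nonnegative martingale of mean one.

Suppose the $n$th term of the infimum is at most $x$. Then $Z_n\ge d\sqrt n/2$ and $n^{-1/2}h(Z_n)\le x$. Restricting the integral to $a\sqrt n\in[Z_n,Z_n+1]$, and then using (6), gives
$$\mathcal M_n\ge\frac{cd\sqrt n\,e^{Z_n^2/2}}{(1+Z_n)^2}\ge\frac{cd}{x(1+Z_n)^4}.$$
If $Z_n>2\sqrt{\log(1/x)}$, the first bound is at least $cde^{Z_n^2/4}\ge cd/x$. Otherwise use the second bound. In both cases $\mathcal M_n\ge cd/(x\log^2(1/x))$. The maximal inequality for nonnegative martingales finishes the proof. ∎

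### B.3 Bounding the underestimation term

**Lemma 2.** *Let $0<\eta<\mu_q-\mu_{q+1}$ and $b=\mu_{q+1}+\eta$. Outside a set of exceptional rounds of expected size at most $16rK/\eta^2$, every $q$-neglected round satisfies*
$$\lambda_t\ge\tfrac12\max_{i\le q}\mathcal E_i(b).$$

*Proof.* Call a round exceptional if $\sum_{j>q}\pi_j\mathbb P_t(\theta_j>b)\ge1/(4r)$. By (8), the expected number of these rounds is at most $4rK\sum_ne^{-n\eta^2/4}\le16rK/\eta^2$.

On any other neglected round, consider the event that all $r$ virtual draws have index above $q$ and value at most $b$. By a union bound, it has $\mathbb P_t$-probability at least $1/2$. It is independent of $\theta_i$ for $i\le q$. Hence $\lambda\ge\bar s_i\ge\frac12\mathbb E_t(\theta_i-b)_+$. ∎

**Lemma 3.** *(a) If $q\ge2$, then $\mathbb ES_q(\infty)<\infty$.*

*(b) If $\Delta>0$, then $S_1(\infty)<\infty$ almost surely. Moreover, for $T\ge K$, put $\eta=\min\{\Delta/2,(\log T)^{-1/2}\}$, $d=\Delta-\eta$ and $y_T=y(x_0\sqrt{K/T})$. Then*
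$$\mathbb ES_1(T)\le CrK(\Delta^{-2}+\log T)+C\sqrt{KT}\,(y_T+d^{-3})\,e^{-d\,y_T-d^2/2}.\tag{9}$$

*Proof.* Write $\mathcal E_i=\mathcal E_i(b)$, with $b$ as in Lemma 2. By Proposition 3, the number of nonexceptional neglected rounds has conditional mean at most $84K/\max_{i\le q}\mathcal E_i^2$ given $\mathcal X$.

For (a), fix any admissible $\eta$. Independence gives
$$\mathbb E[(\mathcal E_1\vee\mathcal E_2)^{-2}]=\int_0^\infty2x^{-3}\,\mathbb P(\mathcal E_1\le x)\,\mathbb P(\mathcal E_2\le x)\,\mathrm dx.$$
By Lemma 1(a), the integrand near zero is $O(x^{-1}\log(1/x)e^{-a\sqrt{\log(1/x)}})$ for some $a>0$. The integral is therefore finite.

For (b), Lemma 1(a) shows that $\mathcal E_1>0$ almost surely, so $S_1(\infty)<\infty$ almost surely. With $z=x_0\sqrt{K/T}$,
$$\min\{T,84K/\mathcal E_1^2\}\le84K(z\vee\mathcal E_1)^{-2}.$$
Apply Lemma 1(b) and add the exceptional rounds. ∎

### B.4 Bounding the saturation term

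Fix $j>q$ and put $g:=\mu_q-\mu_j$. Choose $0<\varepsilon\le g/6$ and set $b:=\mu_q-2\varepsilon$. For $\rho>0$, call a round *$\rho$-saturated* if
$$\tfrac12\pi_{t,j}^r\le\mathbb P_t(W\le b)\le T^{-\rho}\qquad\text{and}\qquad\mathbb E_t(\theta_j-b)_+\le\varepsilon T^{-\rho}.$$
Let $Q_\rho(T)$ count the pulls of $j$ on such rounds up to time $T$.

**Lemma 4.** *There is a random variable $Y\ge0$, the same for all $T$ and $\rho$, such that $\mathbb EY\le Cqr^2/\varepsilon^2$ and*
$$N_j^{(q)}(T)\le\frac{2\rho\log T}{(g-3\varepsilon)^2}+Y+Q_\rho(T).\tag{10}$$
*In addition, $\mathbb EQ_r(T)\le2$.*

*Proof.* We begin with a variant of the pairwise saturation inequality of Tong et al. (2026). For any arm $i$, the following hold pointwise:
$$(\theta_j-W)_+\le(\theta_j-b)_++(b-W)_+,$$
$$(b-W)_++\varepsilon\mathbf 1\{W\le b\}\le(b+\varepsilon-W)_+\le(b+\varepsilon-\theta_i)_++(\theta_i-W)_+.$$
If $\pi_j>0$, then $\bar s_i\le\bar s_j$. Taking expectations gives
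$$\varepsilon\,\mathbb P_t(W\le b)\le\mathbb E_t(\theta_j-b)_++\min_{i\le q}a_{i,N_i},\tag{11}$$
where $a_{i,n}:=n^{-1/2}h(\sqrt n(\hat\mu_{i,n}-b-\varepsilon))$.

Let $\beta_{i,n}:=\min\{1,(4a_{i,n}/\varepsilon)^{1/r}\}$. For $i\le q$, we have $\mathbb Ea_{i,n}\le n^{-1/2}e^{-n\varepsilon^2/4}$. By Jensen's inequality, $\mathbb E\beta_{i,n}\le e^{-n\varepsilon^2/(4r)}$ for $n\ge16/\varepsilon^2$. Hence $\sum_n\mathbb E\beta_{i,n}\le20r/\varepsilon^2$.

Define $Y$ as $\varepsilon^{-2}$ plus the total number of pulls of $j$ of the following two kinds.

- Pulls with $\hat\mu_j>\mu_j+\varepsilon$. Their expected number is at most $2/\varepsilon^2$.
- Pulls on non-neglected rounds with $\pi_j\le\min_{i\le q}\beta_{i,N_i}$. On these rounds $\pi_j\le4r\sum_{i\le q}\pi_i\beta_{i,N_i}$. By (8), their expected number is at most $80qr^2/\varepsilon^2$.

Put $n_T:=\varepsilon^{-2}+2\rho\log T/(g-3\varepsilon)^2$. After initialization, fewer than $n_T$ pulls of $j$ have $N_j<n_T$.

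Consider any remaining pull counted by $N_j^{(q)}(T)$. There $b-\hat\mu_j\ge g-3\varepsilon$ and $N_j\ge n_T$, so (6) gives $\mathbb E_t(\theta_j-b)_+\le\varepsilon T^{-\rho}/2$. Also $\mathbb P_t(W\le b)\ge\pi_j^r/2$, because all virtual draws equal $j$ with probability $\pi_j^r$ and $\hat\mu_j\le b$.

If the second term on the right of (11) exceeded the first, we would have $\pi_j^r\le4\min_{i\le q}a_{i,N_i}/\varepsilon$. The pull would then already be counted by $Y$. So (11) gives $\mathbb P_t(W\le b)\le T^{-\rho}$, and the round is $\rho$-saturated. This proves (10).

Finally, $\pi_j\le2/T$ on every $r$-saturated round, so $\mathbb EQ_r(T)\le2$. ∎

### B.5 Completion of the proof of Theorem 1

Apply Lemma 4 with $q=1$, $\rho=r$ and $\varepsilon=\Delta_j/6$. Summing over arms gives
$$\mathbb E[\mathrm{Reg}(T)]\le Cr\sum_{j=2}^K\frac{r+\log T}{\Delta_j}+\Delta_{\max}\big(3K+\mathbb ES_1(T)\big).\tag{12}$$
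In (9), we have $d\ge\Delta/2$, and $|y_T-\sqrt{\log(T/K)}|\le C$ by (7). Since $\eta\sqrt{\log(T/K)}\le1$,
$$e^{-d\,y_T-d^2/2}\le e^{Cd-d^2/2}\,e^{1-\Delta\sqrt{\log(T/K)}}\le Ce^{-\Delta\sqrt{\log(T/K)}}.$$
Substituting (9) into (12) proves (3). ∎

## C Proof of Theorem 2

### C.1 Recovery when second place is untied

**Proposition 4.** *If $\Delta>0$ and $0<\gamma\le\min\{\mu_2-\mu_3,1/2\}$, then*
$$\mathbb ES_1(\infty)\le C'\psi(\gamma^{-2})\log^{9/2}(1/\gamma).$$

*Proof.* It suffices to treat $\gamma\le\gamma_0:=\min\{x_0/6,(2K^r)^{-1/2}\}$. For larger $\gamma$, use the result at $\gamma_0$ and enlarge $C'$. Write $\mathcal E_2:=\mathcal E_2(\mu_2-\gamma)$, so that $\mathcal E_2\le\gamma\le1$.

*Step 1: a cycle of partners.* Fix $0<x\le\gamma$ and put $u_n:=\sqrt{6\log(n/x)/n}$, which decreases in $n$. Let $\mathcal D_x$ be the event that $|\hat\mu_{i,n}-\mu_i|\le u_n$ for all $i$ and $n$. Then
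$$\mathbb P(\mathcal D_x^c)\le2K\sum_n(x/n)^3\le3Kx^3.$$

Work on $\mathcal D_x$, at a round with $\lambda\ge x$. Draw an edge from each arm in the support to one of its partners. This graph contains a directed cycle of length between $2$ and $K$. Let $i$ be a least-sampled arm on the cycle, and put $u:=u_{N_i}$.

For each arm $k$ on the cycle, (6) bounds both $\mathbb E_t(\theta_k-\mu_k-2u)_+$ and $\mathbb E_t(\mu_k-2u-\theta_k)_+$ by $x^3/2$. By (2), every edge $k\to j$ of the cycle thus satisfies
$$2x^3\le K^{-r}x\le G_{kj}\le(\mu_k-\mu_j+4u)_++x^3.$$
It follows that $0<G_{kj}\le2(\mu_k-\mu_j+4u)$. In particular, the true mean rises by less than $4u$ along each edge. Following the cycle from $j$ back to $k$ gives $\mu_k-\mu_j\le4(K-1)u$. Hence $G_{kj}\le8Ku$ on every edge.

Applying (2) to the edge entering $i$ gives
$$\pi_i\ge\pi_i^r\ge c'x/u,$$
and in particular $u\ge c'x$.

We also have $u\ge c'\mathcal E_2$. If the cycle consists of arms 1 and 2, the edge $2\to1$ gives $4u>\Delta\ge\Delta\mathcal E_2$. Otherwise the cycle has an edge $k\to j$ with $j\ge3$, and then $\hat\mu_j\le\mu_2-\gamma+u$. Jensen's inequality and (2) give
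$$\mathcal E_2-u\le\mathbb E_t(\theta_2-\hat\mu_j)_+\le G_{2j}\le K^rG_{kj}\le8K^{r+1}u.$$

*Step 2: a sharper count.* Put $\omega:=x\vee\mathcal E_2$ and $L:=\log(1/x)$. By Step 1, on $\mathcal D_x$ every round with $\lambda\ge x$ satisfies
$$1\le\frac{C'}x\sum_i\pi_iu_{N_i}\mathbf 1\{u_{N_i}\ge c'\omega\}.$$
The condition $u_n\ge c'\omega$ implies $u_n\ge c'x$, and hence $n\le C'x^{-3}$. This gives $u_n\le C'\sqrt{L/n}$, and then $n\le C'L/\omega^2$. Thus $\sum_nu_n\mathbf 1\{u_n\ge c'\omega\}\le C'L/\omega$.

Using (8) on $\mathcal D_x$ and Proposition 3 on its complement,
$$\mathbb E[V(x)\mid\mathcal X]\le\frac{C'L}{x\omega}+\frac{21K}{x^2}\mathbf 1_{\mathcal D_x^c}.\tag{13}$$
By Lemma 1(c),
$$\mathbb E[1/\omega]=\int_x^\infty z^{-2}\,\mathbb P(\mathcal E_2\le z)\,\mathrm dz\le CL^3/\gamma.$$

*Step 3: summing over scales.* Let $L_0:=\log(1/\gamma)$, $\eta:=\min\{\Delta/2,L_0^{-1/2}\}$, $d:=\Delta-\eta$ and $\mathcal E_1:=\mathcal E_1(\mu_2+\eta)$. Apply Lemma 2 with $q=1$. The exceptional rounds contribute at most $C'L_0$. All other neglected rounds have $\lambda\ge\mathcal E_1/2$.

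Among these, the rounds with $\lambda\ge\gamma$ contribute at most
$$84K\,\mathbb E[(\gamma\vee\mathcal E_1)^{-2}]\le C'+C'\gamma^{-1}\sqrt{L_0}\,e^{-d\sqrt{2L_0}},$$
by Proposition 3 and Lemma 1(b).

Each remaining round has $x\le\lambda<ex$ for some $x=\gamma e^{-k}$ with $k\ge1$. This is possible only if $\mathcal E_1\le6x$. Put $L=L_0+k$. By (13), independence of $\mathcal E_1$ and $\mathcal E_2$, and Lemma 1(a),
$$\mathbb E\big[\mathbf 1\{\mathcal E_1\le6x\}V(x)\big]\le C'\gamma^{-1}L^{9/2}e^{-d\sqrt{2L}}+C'x.$$
Since $d\in[\Delta/2,\Delta]$, comparison with an integral bounds the sum over $k$ by $C'\gamma^{-1}L_0^5e^{-d\sqrt{2L_0}}+C'$.

Finally, $e^{-d\sqrt{2L_0}}\le e^{\sqrt2}e^{-\Delta\sqrt{2L_0}}$ and $\gamma^{-1}e^{-\Delta\sqrt{2L_0}}\ge e^{-\Delta^2/2}$. All contributions together are therefore at most $C'\gamma^{-1}L_0^5e^{-\Delta\sqrt{2L_0}}$, which is the claimed bound. ∎

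### C.2 Pairwise expected improvement between tied arms

For $B>0$, let $\mathcal G_i$ be the event that
$$|\hat\mu_{i,n}-\mu_i|\le Bn^{-1/2}\log^{1/4}(eT/n)\qquad\text{for all }n\le T.$$
Split the counts into the ranges $Te^{-k}<n\le Te^{1-k}$, for $k\ge1$. A violation in range $k$ forces a centered partial sum of at most $Te^{1-k}$ rewards to exceed $Bk^{1/4}\sqrt{Te^{-k}}$ in absolute value. The Gaussian maximal inequality gives
$$\mathbb P(\mathcal G_i^c)\le\delta(B):=2\sum_{k\ge1}e^{-B^2\sqrt k/(2e)}.$$
This bound does not depend on $T$, and it tends to zero as $B\to\infty$.

**Lemma 5.** *There is $c_B>0$, depending only on $B$, with the following property. Let $i\ne j$ and $\mu_i\ge\mu_j-T^{-1/2}$. On $\mathcal G_i\cap\mathcal G_j$, every round $t\le T$ satisfies*
$$G_{ij}(t)\ge c_BT^{-1/8}n^{-3/8}\ge c_BT^{-1/2},\qquad n:=\min\{N_i(t),N_j(t)\}.$$

*Proof.* Put $v:=\log(eT/n)\ge1$. The posterior standard deviation of $\theta_i-\theta_j$ is at least $n^{-1/2}$. Also $\hat\mu_j-\hat\mu_i\le n^{-1/2}(1+2Bv^{1/4})$. By (6),
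$$G_{ij}\ge n^{-1/2}h(1+2Bv^{1/4})\ge c_Bn^{-1/2}e^{-(v-1)/8}=c_BT^{-1/8}n^{-3/8}.$$
The second inequality of the lemma follows from $n\le T$. ∎

### C.3 Failure to recover when second place is tied

**Proposition 5.** *There are $\kappa=\kappa(K,M)>0$ and $T_0=T_0(K,M,\Delta,\Delta_{\max})$ with the following property. If $\Delta>0$, $T\ge T_0$ and $\mu_2-\mu_3\le T^{-1/2}$, then*
$$\mathbb E[\mathrm{Reg}(T)]\ge\frac\kappa4\,\Delta e^{-\Delta^2/2}\,\psi(T).$$

*Proof.* Choose $B$ with $K\delta(B)\le1/2$. Put $\kappa:=c_BK^{-r}/4$ and $y:=y(\kappa T^{-1/2})$. By (7), $y=\sqrt{\log T}+o(1)$. All error terms below depend only on $T,K,M,\Delta,\Delta_{\max}$.

Consider the event
$$\mathcal A:=\{X_{1,1}\le\mu_2-y\}\cap\bigcap_{j\ge2}\mathcal G_j.$$
By independence and (7),
$$\mathbb P(\mathcal A)\ge\tfrac12\bar\Phi(y+\Delta)\sim\tfrac12\,y\,h(y)\,e^{-\Delta y-\Delta^2/2}\sim\frac{\kappa e^{-\Delta^2/2}\psi(T)}{2T}.\tag{14}$$

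Work on $\mathcal A$, at a round $t\le T$ with $N_1(t)=1$. We show that no $j\ge2$ can be a partner of arm 1. Given $j$, choose $i\in\{2,3\}\setminus\{j\}$. Lemma 5 applies to this pair, with $n=\min\{N_i,N_j\}$. Recall that
$$G_{1j}=\sigma h\big((\hat\mu_j-X_{1,1})/\sigma\big),\qquad\sigma^2=1+1/N_j\le2.$$

*Case 1: $n\le\log^3T$ or $\hat\mu_i-\hat\mu_j\ge1/\log T$.* Either Lemma 5 or the bound $G_{ij}\ge\hat\mu_i-\hat\mu_j$ gives $G_{ij}\ge T^{-1/8-o(1)}$. On the other hand,
$$\hat\mu_j-X_{1,1}\ge y-\Delta_{\max}-B\log^{1/4}(eT)=(1-o(1))y.$$
By (6) and $\sigma^2\le2$, this gives $G_{1j}\le T^{-1/4+o(1)}$.

*Case 2: $n>\log^3T$ and $\hat\mu_i-\hat\mu_j<1/\log T$.* For large $T$, the event $\mathcal G_i$ gives $\hat\mu_i\ge\mu_2-1/\log T$. Hence $\hat\mu_j-X_{1,1}\ge y-2/\log T$. Also $\sigma^2\le1+\log^{-3}T$. By (7),
$$G_{1j}\le\sigma h\big(y-o(1/y)\big)=(1+o(1))h(y)\le2\kappa T^{-1/2}.$$
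Meanwhile, Lemma 5 gives $G_{ij}\ge4K^r\kappa T^{-1/2}$.

In both cases $K^rG_{1j}<G_{ij}$ for large $T$, which violates (2). So arm 1 has no partner, and $\pi_{t,1}=0$. By induction on $t$, we get $N_1(T+1)=1$ almost surely on $\mathcal A$. The regret on this event is at least $(T-1)\Delta$, and (14) completes the proof. ∎

### C.4 Asymptotic upper bounds

**Case (i).** Let $q\ge2$ be the number of optimal arms. Fix $j>q$, and take $\varepsilon$ and $b$ as in Section B.4. Fix $\rho>1/2$ and $B>0$, and put $\mathcal G:=\bigcap_i\mathcal G_i$. We claim that $Q_\rho(T)=0$ on $\mathcal G$ for all large $T$.

At a round $t\le T$, let $\ell$ be a most probable arm and choose $i\in\{1,2\}\setminus\{\ell\}$. On $\mathcal G$, Proposition 2 and Lemma 5 give
$$\lambda\ge K^{-r}G_{i\ell}\ge c_BK^{-r}T^{-1/2}.\tag{15}$$
For large $T$, the event $\mathcal G$ also gives $\hat\mu_k\ge b-\frac12\log T$ for every $k$. Pointwise,
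$$(\theta_j-W)_+\le(\theta_j-b)_++(\log T)\mathbf 1\{W\le b\}+\sum_k(b-\log T-\theta_k)_+.$$
A $\rho$-saturated round with $\pi_j>0$ would therefore have
$$\lambda=\bar s_j\le(\varepsilon+\log T)T^{-\rho}+Kh\big(\tfrac12\log T\big)=o(T^{-1/2}).$$
This contradicts (15) and proves the claim.

Use (10) with $\rho$ on $\mathcal G$, and with $r$ in place of $\rho$ on $\mathcal G^c$. Together with Lemma 3(a), this gives
$$\limsup_{T\to\infty}\frac{\mathbb EN_j(T+1)}{\log T}\le\frac{2(\rho+rK\delta(B))}{(\Delta_j-3\varepsilon)^2}.$$
Let $B\to\infty$, $\rho\downarrow1/2$ and $\varepsilon\downarrow0$. The right side tends to $1/\Delta_j^2$. The pathwise bound on $\mathcal G$ also gives the upper half of (5).

**Case (ii).** Lemma 4 with $q=1$ and $\rho=r$ gives
$$N_j(T+1)\le\frac{2r\log T}{(\Delta_j-3\varepsilon)^2}+1+S_1(\infty)+Y+Q_r(T).\tag{16}$$
By Proposition 4, $\mathbb ES_1(\infty)<\infty$. Divide by $\log T$, let $T\to\infty$, and then let $\varepsilon\downarrow0$. This gives the upper bound $2r/\Delta_j^2$, both in expectation and in probability.

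**Case (iii).** Inequality (16) still holds, and $S_1(\infty)<\infty$ almost surely by Lemma 3(b). This gives the upper half of (5).

Let $q\ge3$ be the last index with $\mu_q=\mu_2$. By Lemmas 3(a) and 4, any arm $j>q$ has $O(\log T)$ expected pulls. Arms $2,\dots,q$ all have gap $\Delta$, and Lemma 4 gives $\mathbb EN_j^{(1)}(T)=O(\log T)$ for each of them. Hence
$$\mathbb E[\mathrm{Reg}(T)]\le\Delta\,\mathbb ES_1(T)+O(\log T).$$
In (9), $y_T=\sqrt{\log T}+o(1)$, and $d=\Delta-(\log T)^{-1/2}$ for large $T$. Therefore
$$\mathbb ES_1(T)\le(C+o(1))\sqrt K\,e^{-\Delta^2/2}\psi(T),$$
which proves the upper bound in (4).

### C.5 Matching lower bounds

Proposition 5 gives the lower bound in (4). It remains to prove the lower half of (5), which also implies the corresponding lower bounds in expectation.

Let $q$ be the number of optimal arms, and fix $j>q$ and $\varepsilon>0$. At each round, let $\ell$ be a most probable arm. Call a round $t\le T$ *regular* if
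$$\sum_{k>q}\pi_{t,k}\le\frac{\log^2T}T,\qquad\hat\mu_\ell(t)\le\mu_1+\varepsilon,\qquad\lambda_t\le\frac{\log T}{\sqrt T}.$$
Each condition fails on $o(T)$ rounds in expectation:

- By Lemma 3, $\mathbb ES_q(T)=o(T)$. By Lemma 4, the suboptimal probability mass summed over the other rounds has expectation $O(\log T)$. The first condition thus fails on $o(T)+O(T/\log T)$ rounds in expectation.
- Since $\pi_\ell\ge1/K$, (8) bounds the expected number of failures of the second condition by $2K^2/\varepsilon^2$.
- Proposition 3 bounds the expected number of failures of the third condition by $21KT/\log^2T$.

By Markov's inequality, a regular round exists with probability tending to one. For large $T$, the arm $\ell$ is optimal on every regular round, so $\ell\ne j$.

The strong law shows that $H:=\sup_t\max_{i,k}G_{ik}(t)$ is finite almost surely. If $q=1$, applying (2) to arm 1 gives $\lambda_t\le K^rH(T^{-1}\log^2T)^r$ on regular rounds. If $q\ge2$, we use the third condition instead. In either case, on regular rounds,
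$$\lambda_t\le K^r(1+H)\,T^{-\rho_*}\log^{2r}T.\tag{17}$$

By the strong law and (6), there is also an almost surely positive random variable $\xi$, not depending on $T$, such that
$$n^{-1/2}h\big(\sqrt n(\mu_1+\varepsilon-\hat\mu_{j,n})\big)\ge\xi\,e^{-n(\Delta_j+2\varepsilon)^2/2}\qquad\text{for all }n\ge1.$$
On a regular round, Proposition 2 and Jensen's inequality then give
$$\lambda_t\ge K^{-r}G_{j\ell}\ge K^{-r}\,\mathbb E_t(\theta_j-\mu_1-\varepsilon)_+\ge K^{-r}\xi\,e^{-N_j(t)(\Delta_j+2\varepsilon)^2/2}.$$
Compare this with (17). With probability tending to one,
$$N_j(T+1)\ge\frac{2(\rho_*-\varepsilon)\log T}{(\Delta_j+2\varepsilon)^2}.$$
Since $\varepsilon$ is arbitrary, this proves (5), and it proves convergence of the expectations in cases (i) and (ii). Multiplying by $\Delta_j$ and summing over the suboptimal arms completes the proof of Theorem 2. ∎

## D Proof of Theorem 3

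For $T\le\gamma^{-2}$, the upper bound follows from Theorem 1. Indeed, $\sqrt{\log(T/K)}\ge\sqrt{\log T}-\sqrt{\log K}$, and $\log T\le C'\psi(T)$ for $T\ge2$. For $T>\gamma^{-2}$, insert Proposition 4 into (12).

For the lower bounds, put $s:=\min\{T,\gamma^{-2}\}$. Suppose first that $\lfloor s\rfloor\ge\max\{T_0,K,4\}$. Since $\gamma\le\lfloor s\rfloor^{-1/2}$, Proposition 5 applies at horizon $\lfloor s\rfloor$. Regret is nondecreasing in the horizon, so
$$\mathbb E[\mathrm{Reg}(T)]\ge c'\psi(\lfloor s\rfloor)\ge c'\psi(s)/2.$$
Otherwise $\psi(s)\le C'$, and the initial pulls alone give $\mathrm{Reg}(T)\ge\Delta\ge c'\psi(s)$. ∎
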